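# A Short Proof of the Bridge between Causal Dilations and Quantum Self-Testing

Claude

*Autonomous unpublished manuscript*

### Abstract

Houghton-Larsen showed that the reducibility relation used in quantum self-testing can be expressed through dilations. Consider finite-dimensional bipartite strategies with projective measurements, and let the target strategy have a pure state of locally full rank. Then a strategy is reducible to the target precisely when local channels in the environment turn its causal Stinespring dilation into that of the target. The existing proofs rest on a technical lemma which removes the dependence of certain isometries on the inputs. We replace that lemma by a one-line computation with two commuting operators. Under the same assumptions, we also give self-contained proofs of the resulting relation between self-testing and rigidity, and of an approximate version whose constant depends only on the target state and the number of outcomes.

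### §1. Introduction and Outline.

A behaviour *self-tests* a quantum strategy $\tilde S$ if every strategy $S$ with that behaviour is *reducible* to $\tilde S$, by means of local isometries and a residual state ([MY04, MYS12]). The thesis [HL21] interprets this condition in terms of the side-information that a strategy leaks to its environment. The link is Theorem 5.2.16 there: if the state of $\tilde S$ is pure and has locally full rank, then $S$ is reducible to $\tilde S$ if and only if the leak of $S$ can be processed locally into the leak of $\tilde S$.

**The Difficulty.** The environment at each site knows the local input. Purifying its action therefore gives isometries which depend on that input, whereas reducibility asks for one isometry per site.

**The Idea.** We fix one input and show that its isometries work for all the others. Changing the input at site $\mathsf A$ amounts to applying an operator $R$ at site $\mathsf A$. By full rank, every post-measurement vector of $\tilde S$ arises from the target state through an operator $T$ at site $\mathsf B$. Since $R$ and $T$ commute, the action of $R$ on the state determines its action on all these vectors.

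**Outline.** Section 1 fixes the definitions and Section 2 proves the theorem. Section 3 derives the statement about rigidity, and Section 4 tracks errors. The proof in Section 2 uses nothing from the later sections.

### §2. Comparison to Existing Literature.

**On the Original Proof.** The proof in Ref. [HL21] first purifies the whole identity between channels, so as to obtain one residual state common to all inputs. Its Lemma 5.2.24 then takes three further steps:

1. A Schmidt decomposition of the unknown state shows that certain compressions of the isometries agree on the local supports of that state.
2. A norm argument shows that these compressions are isometric on the supports.
3. A comparison of ranges shows that the supports are invariant under the unknown projections.

The journal version, by Christandl, Houghton-Larsen and Mančinska, also goes through a Schmidt decomposition and the local supports ([CHM22], Theorem 4.8 and Lemma 4.17). I know of no other proof. The argument below needs none of the three steps, and it lets the residual state vary with the input.

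**On Borrowed Ideas.** The easy direction, the choice of Stinespring dilation and the idea of purifying the local channels are those of Ref. [HL21]. Section 3 is a condensed form of arguments from Sections 4.4, 5.1 and 5.2 of that work.

Moving an operator across an entangled state is an old device, familiar in operator algebra as the fact that a vector cyclic for an algebra is separating for its commutant. A version appears in Ref. [MY04] (Proposition 4 of the arXiv version). It is also used in the study of *centrally supported* or *support-preserving* strategies ([PSZZ24], Section 4.1; [BCK+23], Section 3.2), where the isometries are independent of the inputs from the start. What is new here is its application to the operator $R$ that changes the input.

### §3. Contributions.

1. A short proof of Theorem 5.2.16 of Ref. [HL21], under the same hypotheses (Theorem 2.1).
2. A self-contained derivation of Corollary 5.2.20 of Ref. [HL21] (Corollary 3.5).
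3. An explicit error bound for the hard direction (Proposition 4.1), concerning an issue raised in Remark 5.2.25 of Ref. [HL21].

No result of Refs. [HL21, CHM22] is used in the proofs.

## 1. Strategies and Their Dilations

All Hilbert spaces are finite-dimensional, and a *channel* is a completely positive trace-preserving map. We omit identity operators and reorder tensor factors tacitly. A pure state $\psi$ has vector representative $|\psi\rangle$.

Each site $i\in\{\mathsf A,\mathsf B\}$ has a finite non-empty input set $X_i$ and output set $Y_i$. We put $\mathcal X_i=\mathbb C^{X_i}$ and $\mathcal Y_i=\mathbb C^{Y_i}$. A symbol without its site index denotes the product over both sites. For example, $x=(x_{\mathsf A},x_{\mathsf B})\in X$, $\mathcal H=\mathcal H_{\mathsf A}\otimes\mathcal H_{\mathsf B}$ and $W=W_{\mathsf A}\otimes W_{\mathsf B}$.

**Definition 1.1.** (Strategies, Reducibility and Self-Testing.)
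A *strategy* $S=(\varrho,\Pi_{\mathsf A},\Pi_{\mathsf B})$ consists of a state $\varrho$ on $\mathcal H$ and, for each $x_i\in X_i$, a projective measurement $(\Pi_i^{x_i}(y_i))_{y_i\in Y_i}$ on $\mathcal H_i$. Its *behaviour* is $P^x(y)=\operatorname{tr}(\Pi^x(y)\varrho)$.

Let $\tilde S=(\tilde\psi,\tilde\Pi_{\mathsf A},\tilde\Pi_{\mathsf B})$ be a strategy with a pure state. Then $S$ is *reducible* to $\tilde S$ if there are a purification $\psi$ of $\varrho$ on $\mathcal H\otimes\mathcal P$, isometries $W_i:\mathcal H_i\to\tilde{\mathcal H}_i\otimes\mathcal H_i^{\rm res}$ and a pure state $\psi^{\rm res}$ on $\mathcal H^{\rm res}\otimes\mathcal P$ such that

$$W\,\Pi^x(y)|\psi\rangle=\tilde\Pi^x(y)|\tilde\psi\rangle\otimes|\psi^{\rm res}\rangle\qquad\text{for all }x\in X,\ y\in Y.\tag{1}$$

The behaviour $P$ of $\tilde S$ *self-tests* $\tilde S$ if every strategy with behaviour $P$ is reducible to $\tilde S$. ∎

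A *dilation* of a channel is a channel with an extra, *hidden* output whose discarding gives back the original channel. It is a *Stinespring dilation* if it is conjugation by an isometry. For states, these are the purifications. We use three standard facts.

* **(F1)** Every channel has a Stinespring dilation. Any dilation is obtained from any Stinespring dilation by applying a channel to the hidden output ([Sti55]; [Wat18], Chapter 2).
* **(F2)** If the marginal of a unit vector $|\Omega\rangle$ on one tensor factor is a pure state $\omega$, then $|\Omega\rangle=|\omega\rangle\otimes|\xi\rangle$ for a unit vector $|\xi\rangle$. (Expand in an orthonormal basis containing $|\omega\rangle$.)
* **(F3)** Suppose $\tilde\psi$ has *locally full rank*, meaning that both of its marginals are invertible. Then every vector in $\tilde{\mathcal H}$ equals $T|\tilde\psi\rangle$ for some operator $T$ on $\tilde{\mathcal H}_{\mathsf B}$, and likewise for some operator on $\tilde{\mathcal H}_{\mathsf A}$. (The coefficient matrix $M$ of $|\tilde\psi\rangle$ is invertible, and $T$ replaces it by $MT^{\mathsf T}$, respectively $TM$.)

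The measurements at site $i$ form a channel $\Lambda_i$ from $\mathcal X_i\otimes\mathcal H_i$ to $\mathcal Y_i$, namely

$$\Lambda_i(C\otimes D)=\sum_{x_i,y_i}\langle x_i|C|x_i\rangle\operatorname{tr}\big(\Pi_i^{x_i}(y_i)D\big)\,|y_i\rangle\langle y_i|.\tag{2}$$

**Definition 1.2.** (Causal Stinespring Dilations and Local Derivability.)
Choose Stinespring dilations $\hat\Lambda_i$ of $\Lambda_i$, with hidden outputs $\mathcal E_i$, and a purification $\psi$ of $\varrho$ with purifying system $\mathcal P$. The *causal Stinespring dilation* of $S$ is the channel

$$\Sigma_S=(\hat\Lambda_{\mathsf A}\otimes\hat\Lambda_{\mathsf B})(\,\cdot\,\otimes\psi)$$

from $\mathcal X$ to $\mathcal Y\otimes\mathcal E_{\mathsf A}\otimes\mathcal E_{\mathsf B}\otimes\mathcal P$. We write $\Sigma_S\trianglerighteq_{\rm loc}\Sigma_{S'}$ if $\Sigma_{S'}$ is obtained from $\Sigma_S$ by applying one channel to each of $\mathcal E_{\mathsf A}$, $\mathcal E_{\mathsf B}$ and $\mathcal P$. ∎

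By (F1), this relation does not depend on the choices made. For a pure state we may thus omit the purifying system. We may also take $\mathcal E_i=\mathcal H_i\otimes\mathcal X_i$ and let $\hat\Lambda_i$ be given by the isometry

$$|x_i\rangle\otimes|h\rangle\mapsto\sum_{y_i}\Pi_i^{x_i}(y_i)|h\rangle\otimes|x_i\rangle\otimes|y_i\rangle .$$

Then $\Sigma_S$ is conjugation by the isometry

$$|x\rangle\mapsto\sum_{y\in Y}\Pi^x(y)|\psi\rangle\otimes|x\rangle\otimes|y\rangle.\tag{3}$$

We use this choice from now on.

## 2. The Bridge to Quantum Self-Testing

**Theorem 2.1.** (Reducibility is Local Derivability; [HL21], Theorem 5.2.16.)
*Let $\tilde S$ be a strategy whose state $\tilde\psi$ is pure and has locally full rank. A strategy $S$ is reducible to $\tilde S$ if and only if $\Sigma_S\trianglerighteq_{\rm loc}\Sigma_{\tilde S}$, that is, if and only if there are channels $\Gamma_i$ from $\mathcal E_i$ to $\tilde{\mathcal E}_i$ with*

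$$(\Gamma_{\mathsf A}\otimes\Gamma_{\mathsf B}\otimes\operatorname{tr}_{\mathcal P})\circ\Sigma_S=\Sigma_{\tilde S}.\tag{4}$$

**Remark 2.2.** (On What is Needed.)
The 'only if'-direction does not use the rank assumption. The 'if'-direction uses (4) only on the classical inputs $|x\rangle\langle x|$.

*Proof.* Suppose that (1) holds. Applying $W$ after the isometry (3) of $S$ gives the isometry (3) of $\tilde S$, tensored with $|\psi^{\rm res}\rangle$. So (4) holds when $\Gamma_i$ applies $W_i$ to $\mathcal H_i$ and discards $\mathcal H_i^{\rm res}$.

Suppose conversely that (4) holds.

**Step 1: Purify, one input at a time.** Let $V_i:\mathcal H_i\otimes\mathcal X_i\to\tilde{\mathcal H}_i\otimes\mathcal X_i\otimes\mathcal R_i$ be a Stinespring isometry for $\Gamma_i$, and put $\mathcal H_i^{\rm res}=\mathcal X_i\otimes\mathcal R_i$. The maps $V_i^{x_i}|h\rangle=V_i(|h\rangle\otimes|x_i\rangle)$ are isometries from $\mathcal H_i$ to $\tilde{\mathcal H}_i\otimes\mathcal H_i^{\rm res}$.

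Evaluate (4) on $|x\rangle\langle x|$ and discard $\mathcal X$. The result says that the unit vector $\sum_yV^x\Pi^x(y)|\psi\rangle\otimes|y\rangle$ has as its marginal on $\tilde{\mathcal H}\otimes\mathcal Y$ the pure state with vector $\sum_y\tilde\Pi^x(y)|\tilde\psi\rangle\otimes|y\rangle$. By (F2), there is a unit vector $|\xi_x\rangle\in\mathcal H^{\rm res}\otimes\mathcal P$ with

$$V^x\,\Pi^x(y)|\psi\rangle=\tilde\Pi^x(y)|\tilde\psi\rangle\otimes|\xi_x\rangle\qquad\text{for all }y.\tag{5}$$

Summing over $y$ gives

$$V^x|\psi\rangle=|\tilde\psi\rangle\otimes|\xi_x\rangle.\tag{6}$$

**Step 2: Change the input, one site at a time.** Let $|\phi\rangle\in\mathcal H\otimes\mathcal P$ and $|\tilde\phi\rangle\in\tilde{\mathcal H}$. We claim that if

$$V^x|\phi\rangle=|\tilde\phi\rangle\otimes|\xi_x\rangle\tag{7}$$

holds for one input $x$, then it holds for every input.

It suffices to pass to an input $x'$ which differs from $x$ at one site only, say $\mathsf A$. The operator $R=V_{\mathsf A}^{x'_{\mathsf A}}(V_{\mathsf A}^{x_{\mathsf A}})^*$ on $\tilde{\mathcal H}_{\mathsf A}\otimes\mathcal H_{\mathsf A}^{\rm res}$ satisfies $RV^x=V^{x'}$. By (F3), $|\tilde\phi\rangle=T|\tilde\psi\rangle$ for an operator $T$ on $\tilde{\mathcal H}_{\mathsf B}$. As $R$ and $T$ act on different factors, they commute. Using (7), and (6) for both $x$ and $x'$, we get

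$$V^{x'}|\phi\rangle=RV^x|\phi\rangle=RT\big(|\tilde\psi\rangle\otimes|\xi_x\rangle\big)=TRV^x|\psi\rangle=TV^{x'}|\psi\rangle=|\tilde\phi\rangle\otimes|\xi_{x'}\rangle.\tag{8}$$

This proves the claim.

Now fix any $x^0\in X$. By (5), the claim applies to $|\phi\rangle=\Pi^x(y)|\psi\rangle$ and $|\tilde\phi\rangle=\tilde\Pi^x(y)|\tilde\psi\rangle$, for every $x$ and $y$. Its conclusion at the input $x^0$ is exactly (1), with $W_i=V_i^{x_i^0}$ and $|\psi^{\rm res}\rangle=|\xi_{x^0}\rangle$. □

**Remark 2.3.** (Invariant Supports.)
The operator $T$ exists whenever $|\tilde\phi\rangle$ lies in the tensor product of the two local supports of $\tilde\psi$. The proof therefore also covers the weaker assumption, noted in Ref. [HL21], that these supports are invariant under the projections of $\tilde S$.

**Example 2.4.** (The Rank Assumption Cannot Simply be Dropped.)
Let site $\mathsf B$ be trivial, and let $X_{\mathsf A}=\{0,1\}$ and $Y_{\mathsf A}=\{+,-\}$. Give both strategies the state $|0\rangle\in\mathbb C^2$. With $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$, set

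$$\tilde\Pi^0(\pm)=\tilde\Pi^1(\pm)=\Pi^0(\pm)=|\pm\rangle\langle\pm|,\qquad\Pi^1(\pm)=|\mp\rangle\langle\mp|.$$

A controlled Pauli-$z$ on $\mathcal H_{\mathsf A}\otimes\mathcal X_{\mathsf A}$ turns $\Sigma_S$ into $\Sigma_{\tilde S}$. However, (1) would preserve the inner product of the post-measurement vectors for outcome $+$ on the two inputs. This inner product is $0$ for $S$ and $1/2$ for $\tilde S$.

## 3. Classically Bound Dilations and Rigidity

We now recall the causal notions of Ref. [HL21], in the concrete form they take for constructible channels in quantum theory. A behaviour $P$ is regarded as a channel from $\mathcal X$ to $\mathcal Y$ with classical inputs and outputs.

A *circuit* is a finite acyclic network of channels, called *boxes*, with open input and output ports. The *causes* of an output port are the input ports from which a directed path leads to it. Two circuits are identified if they define the same channel and the same causes.

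**Definition 3.1.** (Causal Dilations and Derivability.)
A *causal dilation* of $P$ is a circuit with ports $\mathcal X_i$, $\mathcal Y_i$ and any further *hidden* ports, subject to two conditions:

* The set of causes of $\mathcal Y_i$ is $\{\mathcal X_i\}$.
* Discarding the hidden outputs gives $P$, with the hidden inputs discarded.

It has *no acausal side-information* if each hidden output has $\mathcal X_{\mathsf A}$ or $\mathcal X_{\mathsf B}$ among its causes.

We call $L'$ *derivable* from $L$, written $L\trianglerighteq L'$, if $L'$ arises by adding boxes to $L$ and wiring together hidden ports and new boxes without creating cycles. ∎

The outcome of such wiring depends only on the channels and causes of the parts. Indeed, the new channel is a contraction of tensors, and both the new causes and the absence of cycles can be read off from the old causes. Hence $\trianglerighteq$ is a pre-order. (Ref. [HL21] also lets an unconnected circuit stand next to $L'$. This makes no difference, since one can feed it states and discard its outputs.)

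If $S$ has behaviour $P$, then $\Sigma_S$ is a causal dilation of $P$ with the three boxes $\psi$, $\hat\Lambda_{\mathsf A}$ and $\hat\Lambda_{\mathsf B}$. Its port $\mathcal E_i$ has the single cause $\mathcal X_i$, and $\mathcal P$ has none. Clearly $\trianglerighteq_{\rm loc}$ implies $\trianglerighteq$.

**Definition 3.2.** (Classical Boundedness and Rigidity.)
Let $\Delta$ denote decoherence in the computational basis. A *bound version* of a causal dilation is obtained by inserting, on each of the four wires $\mathcal X_i$ and $\mathcal Y_i$, one box which dilates $\Delta$ and whose extra output is hidden. A causal dilation of $P$ is *classically bound* if it is derivable from a bound version of some causal dilation of $P$.

A classically bound dilation is *complete* if all classically bound dilations are derivable from it. If there is one, $P$ is *rigid relative to classically bound dilations*. ∎

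**Lemma 3.3.** (Density of Strategies.)
*For every strategy $S$ with behaviour $P$, the dilation $\Sigma_S$ is classically bound. Every classically bound dilation of $P$ is derivable from such a $\Sigma_S$.*

*Proof.* Form a bound version of $\Sigma_S$ using Stinespring dilations of $\Delta$. The three boxes at site $i$ compose to a Stinespring dilation of $\Delta\circ\Lambda_i\circ(\Delta\otimes\mathrm{id})=\Lambda_i$. By (F1), one further box at each site recovers $\Sigma_S$. This proves the first statement.

For the second, it suffices to treat a bound version $L$. Sort its boxes by the set of input ports from which they can be reached. A box has class $0$ if this set is empty, class $i$ if it is $\{\mathcal X_i\}$, and class $*$ otherwise. The sets grow along wires, so any wire between different classes leaves class $0$ or enters class $*$. The boxes inserted at $\mathcal X_i$ and $\mathcal Y_i$ have class $i$.

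Merge class $0$ into a state $\pi$ on $\mathcal H_{\mathsf A}\otimes\mathcal H_{\mathsf B}\otimes\mathcal F_0$, where $\mathcal H_i$ collects the wires going into class $i$. Merge class $i$ into a channel $L_i$ from $\mathcal X_i\otimes\mathcal H_i$ to $\mathcal Y_i\otimes\mathcal F_i$. In each case, $\mathcal F$ collects the remaining outgoing wires. Merging changes the causes of no outgoing wire. So $L$ is derivable from the circuit $(\pi,L_{\mathsf A},L_{\mathsf B})$, by splitting up the systems $\mathcal F$ and attaching class $*$.

The marginal $\Lambda_i'=\operatorname{tr}_{\mathcal F_i}\circ L_i$ begins with $\Delta$ on $\mathcal X_i$ and ends with $\Delta$ on $\mathcal Y_i$. It thus has the form (2), with POVM elements $E_i^{x_i}(y_i)$ in place of the projections. We apply Naimark's construction. Fix a unit vector $|\chi_i\rangle\in\mathcal Y_i$, extend the isometry

$$|h\rangle\otimes|\chi_i\rangle\mapsto\sum_{y_i}E_i^{x_i}(y_i)^{1/2}|h\rangle\otimes|y_i\rangle$$

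to a unitary $U_i^{x_i}$ on $\mathcal H_i\otimes\mathcal Y_i$, and put $\Pi_i^{x_i}(y_i)=(U_i^{x_i})^*(1\otimes|y_i\rangle\langle y_i|)U_i^{x_i}$. The channel $\Lambda_i$ of these projective measurements satisfies $\Lambda_i(\,\cdot\,\otimes\chi_i)=\Lambda_i'$.

With $\varrho=\operatorname{tr}_{\mathcal F_0}\pi$, the strategy $S=(\varrho\otimes\chi_{\mathsf A}\otimes\chi_{\mathsf B},\Pi_{\mathsf A},\Pi_{\mathsf B})$ therefore has behaviour $P$. Its dilation $\Sigma_S$ consists of a purification of $\varrho$ and the Stinespring dilations $\hat\Lambda_i(\,\cdot\,\otimes\chi_i)$ of $\Lambda_i'$. By (F1), one channel on each hidden port turns it into $(\pi,L_{\mathsf A},L_{\mathsf B})$. □

**Remark 3.4.** (Terminology.)
Below, $S$ ranges over all strategies with behaviour $P$. To call $\Sigma_{\tilde S}$ *$\trianglerighteq_{\rm loc}$-smallest* among the dilations $\Sigma_S$ means that $\Sigma_S\trianglerighteq_{\rm loc}\Sigma_{\tilde S}$ for every such $S$.

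**Corollary 3.5.** (Self-Testing versus Rigidity; [HL21], Corollary 5.2.20.)
*Let $\tilde S$ be a strategy with behaviour $P$ whose state is pure and has locally full rank. The following are equivalent:*

1. *$P$ self-tests $\tilde S$.*
2. *The dilations $\Sigma_S$ are all $\trianglerighteq$-equivalent, and $\Sigma_{\tilde S}$ is $\trianglerighteq_{\rm loc}$-smallest among them.*
3. *$P$ is rigid relative to classically bound dilations, it has a complete dilation with no acausal side-information, and $\Sigma_{\tilde S}$ is $\trianglerighteq_{\rm loc}$-smallest among the dilations $\Sigma_S$.*

*Proof.* By Theorem 2.1, statement 1 is equivalent to the last clause of 2 and of 3. It remains to derive the other clauses from 1.

Given $S$, take $W_i$ and $\psi^{\rm res}$ as in (1). For any state $\tau_i$ on $\mathcal H_i$, the channel

$$\Theta_i(C)=W_i^*CW_i+\operatorname{tr}\big((1-W_iW_i^*)C\big)\tau_i$$

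undoes conjugation by $W_i$. Attach to $\Sigma_{\tilde S}$ a box preparing $\psi^{\rm res}$, and leave its $\mathcal P$-part as a hidden output. At site $i$, attach the box $\Theta_i\otimes\mathrm{id}_{\mathcal X_i}$ to $\tilde{\mathcal E}_i$ and $\mathcal H_i^{\rm res}$. By (1) and (3), the result is $\Sigma_S$, with the correct causes.

Thus $\Sigma_{\tilde S}\trianglerighteq\Sigma_S\trianglerighteq\Sigma_{\tilde S}$ for every $S$, which gives 2. By Lemma 3.3, $\Sigma_{\tilde S}$ is then complete. Its only hidden ports are $\tilde{\mathcal E}_{\mathsf A}$ and $\tilde{\mathcal E}_{\mathsf B}$, so it has no acausal side-information. This gives 3. □

## 4. The Metric Aspect

The computation (8) is stable under errors.

**Proposition 4.1.** (Approximate Reducibility.)
*Let $\tilde S$ be as in Theorem 2.1, and let $\lambda>0$ be the smallest eigenvalue of the marginals of $\tilde\psi$. Suppose there are channels $\Gamma_i$ for which the two sides of (4), evaluated on any classical input $|x\rangle\langle x|$, have trace distance $\frac12\|\cdot\|_1$ at most $\delta$. Then there are $W_i$ and $\psi^{\rm res}$ for which the two sides of (1) differ in norm by at most*

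$$\Big(1+4\sqrt{|Y|/\lambda}\Big)\sqrt{2\delta}\qquad\text{for all }x\in X,\ y\in Y.$$

*Proof.* Call the two unit vectors in Step 1 $|\Omega\rangle$ and $|\omega\rangle$. The marginal of $\Omega$ is within trace distance $\delta$ of $\omega$, so the vector $(\langle\omega|\otimes1)|\Omega\rangle$ has squared norm $F\ge1-\delta$. Write it as $\sqrt F\,|\xi_x\rangle$ with $|\xi_x\rangle$ a unit vector. Then

$$\big\||\Omega\rangle-|\omega\rangle\otimes|\xi_x\rangle\big\|^2=2-2\sqrt F\le2\delta .$$

Hence each identity (5) holds up to $\sqrt{2\delta}$. By the Cauchy–Schwarz inequality, (6) holds up to $\sqrt{2\delta|Y|}$.

In Step 2 we have $\|R\|\le1$. We also have $\lambda\|T\|^2\le\lambda\operatorname{tr}(T^*T)\le\|T|\tilde\psi\rangle\|^2\le1$ for the vectors $|\tilde\phi\rangle=\tilde\Pi^x(y)|\tilde\psi\rangle$. The chain (8) uses (6) twice, so it adds at most $2\sqrt{2\delta|Y|/\lambda}$ to the error in (7). At most two changes of input lead from $x$ to $x^0$. □

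**Remark 4.2.** (On the Dependence on $\lambda$.)
No bound which vanishes with $\delta$ can be independent of $\lambda$. In Example 2.4, let $\mathcal H_{\mathsf B}=\tilde{\mathcal H}_{\mathsf B}=\mathbb C^2$ and give both strategies the state $\sqrt{1-\lambda}\,|00\rangle+\sqrt\lambda\,|11\rangle$. With the same controlled unitary, $\delta\to0$ as $\lambda\to0$, while the two inner products remain $0$ and $1/2$.

## 5. Summary and Outlook

For a pure target state of locally full rank, reducibility follows from local derivability by purifying at each classical input and then commuting two operators at different sites (Theorem 2.1). This yields the relation between self-testing and rigidity (Corollary 3.5), and an error bound which does not depend on the dimension or state of the unknown strategy (Proposition 4.1).

Two questions are not addressed here:

1. Does the existence of a complete classically bound dilation with no acausal side-information by itself imply that $P$ self-tests some strategy, as in Conjecture 5.2.22 of Ref. [HL21]?
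2. What is the optimal dependence on $\delta$, $\lambda$ and $|Y|$ in Proposition 4.1?

## References

**[BCK+23]** P. Baptista, R. Chen, J. Kaniewski, D. R. Lolck, L. Mančinska, T. G. Nielsen and S. Schmidt, *A mathematical foundation for self-testing: Lifting common assumptions*, arXiv:2310.12662 (2023).

**[CHM22]** M. Christandl, N. G. Houghton-Larsen and L. Mančinska, *An operational environment for quantum self-testing*, Quantum **6** (2022), 699; arXiv:2108.06254.

**[HL21]** N. G. Houghton-Larsen, *A mathematical framework for causally structured dilations and its relation to quantum self-testing*, PhD thesis, University of Copenhagen; arXiv:2103.02302 (2021).

**[MY04]** D. Mayers and A. Yao, *Self testing quantum apparatus*, Quantum Information & Computation **4** (2004), 273–286; arXiv:quant-ph/0307205.

**[MYS12]** M. McKague, T. H. Yang and V. Scarani, *Robust self-testing of the singlet*, Journal of Physics A **45** (2012), 455304.

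**[PSZZ24]** C. Paddock, W. Slofstra, Y. Zhao and Y. Zhou, *An operator-algebraic formulation of self-testing*, Annales Henri Poincaré **25** (2024); arXiv:2301.11291.

**[Sti55]** W. F. Stinespring, *Positive functions on C\*-algebras*, Proceedings of the American Mathematical Society **6** (1955), 211–216.

**[Wat18]** J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, 2018.
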